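# The Sample Complexity of Anomaly Detection with Multiple Resonant Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-CWoLa trains an anomaly detector on noisy votes from $k$ resonant features. We determine how many events this task needs. Let $\zeta$ be the variance of the posterior signal probability given the votes, and let $d$ be the VC dimension of the classifiers. We reach excess balanced error $\epsilon$ with order
$$\frac1\zeta\left(\frac{d+\sqrt{kd}}{\epsilon^2}+k\log k\right)$$
events, for any $k\ge1$, without knowing the signal fraction or the window efficiencies. The first term is necessary for every model of the votes, even a known one. For small $\zeta$, all three terms are minimax optimal up to universal constants. For general bounded losses, we point out an assumption missing from the bound of Chen, Nachman and Sala. Under that assumption, we reduce their weak supervision term from $k/(e_{\min}a_{\min}^5\sqrt n)$ to $\sqrt{k\log k}/(a_{\min}^2\sqrt n)$.

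## 1 Introduction

Weakly supervised searches look for new particles without committing to a signal model. In Classification Without Labels (CWoLa) [1, 2], a classifier learns to separate the events inside a mass window from those outside it. Chen, Nachman and Sala [3] extended this idea to $k\ge3$ resonant features by treating each window as a noisy vote. For symmetric vote errors and a known signal fraction $\pi$, their Theorem 1 bounds the generalization error by
$$4\mathfrak R_n(\ell\circ\mathcal F)+\sqrt{\frac{\log(2/\delta)}{2n}}+\frac{c_1}{e_{\min}a_{\min}^5}\Big(\sqrt{\frac kn}+\frac{c_2k}{\sqrt n}\Big).\tag{1}$$
Here $\mathfrak R_n$ is the Rademacher complexity, $a_{\min}$ measures the weakest vote, and $e_{\min}\le\pi$ is the least eigenvalue of the covariance matrix of the label and votes. The bound gets worse with every added feature. It falls below $\pi$, the error of always predicting background, only when $n\gtrsim k^2/\pi^4$. It also needs an unstated assumption that differs from the one behind CWoLa (Sec. 3).

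The proof of (1) comes from Refs. [4, 5]. Related bounds with a corrected loss [6] depend on the conditioning of an estimated noise model. Khetan et al. [7] bound the error of a classifier trained on crowd labels, for a known uniform prior and a best-in-class error of at most $1/4$. Scott and Zhang [8] optimize the weights of independent corrupted samples whose noise rates are known. The minimax results of Refs. [9, 10] concern the accuracies and labels, rather than the trained classifier.

We introduce Cross-CWoLa, which uses a constant fraction of the information in the joint pattern of votes. This can be exponentially more than the single votes carry in total. The main step is a dichotomy. Either the single votes already carry that fraction, or the product of the observed marginals approximates the background well enough to build one score that does. Thus $k+1$ scores can stand in for all $2^k$ vote patterns, even when the model is not identifiable. Matching lower bounds then give the sample complexity.

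Section 2 fixes the setting. Section 3 gives the method and its optimality, Sec. 4 treats general losses, and Sec. 5 concludes. Proofs are in the appendix.

## 2 Problem Setup

An event has discriminating features $x\in\mathcal X$, a hidden label $y\in\{0,1\}$, and votes $M\in\{0,1\}^k$. The vote $M_i$ is 1 when the $i$th resonant feature lies in its signal region. The dataset $\mathcal D$ consists of $n$ independent copies of $(x,M)$. Write $\pi=p(y=1)$ and $\sigma^2=\pi(1-\pi)$.

CWoLa assumes that every region contains a mixture of the same two distributions of $x$:
$$x\perp M\mid y.\tag{C}$$

For $v:\mathcal X\to[-1,1]$, let $D(v)=\mathbb E[v\mid y=1]-\mathbb E[v\mid y=0]$. The balanced error of $f:\mathcal X\to\{0,1\}$ is the average of its two error rates, $L_B(f)=\frac12-\frac12D(f)$. It remains meaningful as $\pi\to0$, and it is known to tolerate unknown label noise [11].

A class $\mathcal V$ of such functions has *complexity* $d\ge1$ if, for all finite sequences of points $x_j$ and real weights $w_j$,
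$$\mathbb E\sup_{v\in\mathcal V}\Big|\sum_j\varepsilon_jw_jv(x_j)\Big|\le\sqrt d\,\|w\|,$$
where the $\varepsilon_j$ are independent uniform signs. A binary class has complexity at most a constant times its VC dimension, by Dudley's integral and Haussler's packing bound [12]. A kernel ball of radius $B$ with kernel at most 1 has complexity $\max(1,B^2)$.

We take classes to be countable and write $\|D\|=\sup_{\mathcal V}|D|$. The letters $C,c$ denote positive universal constants.

## 3 Cross-CWoLa: Learning from the Joint Pattern of Votes

**Standard Multi-CWoLa.** The method of Ref. [3] estimates $p(y\mid M)$, draws a weak label from it, and minimizes the loss on these labels. The argument for (1) goes back to Ref. [4], which assumes
$$x\perp y\mid M.\tag{W}$$
This says that $x$ adds nothing to the votes. Under (C), the method can be inconsistent (Appendix B.1). We work under (C) here and return to (W) in Sec. 4.

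### 3.1 Cross-CWoLa Method

#### 3.1.1 Model

The votes are independent given $y$, as in Ref. [13]. Let $p_{0i}$ and $p_{1i}$ be the background and signal efficiencies of window $i$. A *vote model* is a point $\theta=(\pi,(p_{0i},p_{1i})_{i\le k})$ of the set $\Theta$ defined by
$$0<\pi\le\tfrac12,\qquad \gamma_i:=p_{1i}-p_{0i}\ge0 .$$
Ref. [3] treats the symmetric case $p_{0i}=1-p_{1i}$, where $a_{\min}\le\min_i\gamma_i$. A known $\pi>1/2$ reduces to our setting by complementing the label and votes.

Let $P_0,P_1$ be the laws of $M$ given $y=0,1$, and let $P=(1-\pi)P_0+\pi P_1$. Lower case letters denote their mass functions. Our bounds depend on $\theta$ only through
$$\zeta=\operatorname{Var}\big(p(y=1\mid M)\big)=\sigma^4\sum_M\frac{(p_1-p_0)^2}{p}=(1-\pi)^2\sum_M\frac{(p-p_0)^2}{p}.\tag{2}$$
Thus $n\zeta$ plays the role of the squared significance of the signal in the $2^k$ cell counts. We have $\zeta\le\sigma^2$, and $\zeta\ge\operatorname{Cov}(g,y)^2/\operatorname{Var}(g)$ for every $g(M)$. Taking $g=\sum_i\gamma_iM_i$ gives
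$$\sigma^4/\zeta\le\sigma^2+1/(4\|\gamma\|^2).\tag{3}$$

#### 3.1.2 Parameter Estimation

Split the data into six folds of size $N=\lfloor n/6\rfloor$. For $\delta\in(0,1)$, set $t=\log(C_0/\delta)$ and $\Lambda=t+\log(k+1)$, where $C_0$ is a large universal constant. Write $H^2(P,Q)=\sum(\sqrt p-\sqrt q)^2$.

From fold 5, compute the estimate $\hat P$ of Lemma 1 (Appendix B.2) and the product $\hat\Pi$ of the empirical marginals. Estimating a background by a product of marginals is in the spirit of the ABCD method (see e.g. Ref. [14]). Among models with all efficiencies in $(0,1)$, choose $\hat\theta$ to minimize
$$H(P_{\hat\theta},\hat P)+H(P_{0,\hat\theta},\hat\Pi)$$
to within $N^{-1/2}$. Define $k+1$ scores with values in $[0,1]$:
$$G_0(M)=\frac{p_{\hat\theta}(M)}{p_{\hat\theta}(M)+p_{0,\hat\theta}(M)},\qquad G_i(M)=M_i\quad(1\le i\le k).$$
Let $s_i$ be the sample standard deviation of $G_i$ on fold 6, plus $3\sqrt{\Lambda/N}$.

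#### 3.1.3 Inference and Training

Let $J$ be the projection that centers a vector in $\mathbb R^N$. For fold $r\le4$, form the $N\times(k+1)$ matrix whose row for an event is $\big(G_i(M)/(s_i\sqrt N)\big)_i$. Multiply it on the left by $J$ to obtain $A_r$. Write $v_r\in\mathbb R^N$ for the values of $v$ on fold $r$.

> **Algorithm 1 (Cross-CWoLa).**
> 1. Set $S=I+A_1^\top A_1+A_2^\top A_2$ and $B_r=A_rS^{-1/2}$ for $r=1,2$.
> 2. Set $\Gamma(v,v')=\langle B_1^\top v_1,B_2^\top v'_2\rangle$. Choose $u\in\mathcal V$ with $\sup_v|\Gamma(v,u)|\ge\frac12\sup|\Gamma|$.
> 3. Set $U_r=A_r^\top u_r$ for $r=3,4$. Let $\chi=\operatorname{sign}\langle|U_3|,U_4\rangle$, with $|\cdot|$ taken entrywise.
> 4. Output $\Phi(v)=\chi\,\Gamma(v,u)/\sup_{v'}|\Gamma(v',u)|$, or $\Phi=0$ if this is undefined.
> 5. For a binary class $\mathcal V=\mathcal F$, also output a maximizer $\hat f$ of $\Phi$.

The form $\Gamma(v,v')$ approximates a multiple of $D(v)D(v')$. This determines the direction of $D$ up to a sign, which step 3 supplies.

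### 3.2 Theoretical Results

**Theorem 1.** *Assume (C), with any $k\ge1$ and $\theta\in\Theta$. Let $\mathcal V$ have complexity $d$, and put $\bar d=d+\log(2/\delta)$. If $n\zeta\ge Ck\log(2k/\delta)$, then with probability at least $1-\delta$,*
$$\sup_{v\in\mathcal V}\big|\,\|D\|\,\Phi(v)-D(v)\big|\le\epsilon_n:=C\sqrt{\frac{\bar d+\sqrt{k\bar d}}{n\zeta}}.$$
*For a binary class, it follows that $L_B(\hat f)-\inf_{\mathcal F}L_B\le\epsilon_n$.*

Say that a learner *succeeds* on a distribution if its excess balanced error is at most $\epsilon$ with probability at least $9/10$. Its output need not belong to $\mathcal F$.

**Theorem 2.** *Let $\mathcal F$ have VC dimension $d\ge2$, and let $0<\epsilon\le1/32$.*

*(a) Fix any $\theta\in\Theta$. A learner that knows $\theta$ and succeeds on all distributions satisfying (C) with this vote model needs $n\ge cd/(\zeta\epsilon^2)$.*

*(b) Let $0<z\le\min(\epsilon^2,4^{-k-2})$. The least $n$ at which some learner succeeds on all distributions satisfying (C) with $\theta\in\Theta$ and $\zeta\ge z$ is, up to universal constant factors,*
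$$\frac1z\left(\frac{d+\sqrt{kd}}{\epsilon^2}+k\log k\right).$$

Each term has a distinct source.

- **Learning the classifier** costs $d/(\zeta\epsilon^2)$. When $k\log(2k)\le d$ this term dominates, and Cross-CWoLa is optimal for each individual vote model. Adding a feature never decreases $\zeta$, and neither $a_{\min}$ nor $e_{\min}$ appears.
- **Learning which votes are useful** costs $\sqrt{kd}/(\zeta\epsilon^2)$. This is unavoidable already for symmetric votes with $\pi=1/2$.
- **Locating a rare signal among the vote patterns** costs $k\log k/\zeta$, a form of the look-elsewhere effect. This term does not grow as $\epsilon\to0$.

**Example 1.** Let every window keep $3/4$ of the signal and $1/4$ of the background, and let $\pi\le3^{-k}$. Then $p_0/2\le p\le2p_0$, so (2) gives $\zeta\asymp\pi^2(7/3)^k$. For $k\log(2k)\le d$, order $(3/7)^kd/(\pi\epsilon)^2$ events are necessary and sufficient. Any method that uses a single window needs order $d/(\pi\epsilon)^2$.

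## 4 Calibration: Learning with General Losses

We now take any loss $\ell\in[0,1]$, with $L_C(f)=\mathbb E\,\ell(f(x),y)$ minimized over $\mathcal F$ by $f^\star$. As in Ref. [3], $\pi$ is known and $k\ge3$. The votes may still be asymmetric.

### 4.1 Method

Put $v^f=\ell(f,1)-\ell(f,0)$ and $\bar\ell_f=(1-\pi)\ell(f,0)+\pi\ell(f,1)$. Then
$$L_C(f)=\mathbb E\bar\ell_f+\sigma^2D(v^f).\tag{4}$$
Theorem 1 leaves only the number $\sigma^2\|D\|$ unknown. We estimate it by applying the triplet method [5] to block averages, as in Ref. [10].

Fix a partition of the votes into three nonempty blocks with averages $\bar M_1,\bar M_2,\bar M_3$. Let $\alpha_l$ be the average of $\gamma_i$ over block $l$, and assume $\bar a:=\min_l\alpha_l>0$. Note that $\bar a\ge\min_i\gamma_i$.

**Under (C).** Run Algorithm 1 on half of the data with $\mathcal V=\{v^f\}$, and pick $V\in\mathcal V$ with $|\Phi(V)|\ge1/2$. On the other half, compute the empirical covariances $\hat c_{ll'}$ of $(\bar M_l,\bar M_{l'})$ and $\hat c_V$ of $(V,\bar M_1)$. Set
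$$\hat\alpha_1=\sqrt{\hat c_{12}\hat c_{13}/(\sigma^2\hat c_{23})},\qquad\hat\kappa=\hat c_V/\hat\alpha_1.\tag{5}$$
Clip $\hat\kappa$ to $[-2\sigma^2,2\sigma^2]$, taking $\hat\kappa=0$ if it is undefined. Let $\hat\mu=\hat\kappa/\Phi(V)$, or $\hat\mu=0$ if $\Phi=0$. Choose $\hat f$ to minimize $\hat{\mathbb E}\bar\ell_f+\hat\mu\Phi(v^f)$ to within $1/n$.

**Under (W).** On $\lfloor n/2\rfloor$ events, fit a vote model with the known $\pi$ using Lemma 1. Let $\hat\eta(M)$ be its posterior signal probability. On the remaining events, choose $\hat f$ to minimize the average of $\hat\eta\,\ell(f,1)+(1-\hat\eta)\ell(f,0)$ to within $1/n$.

### 4.2 Theoretical Results

**Theorem 3.** *Each of the following holds with probability at least $1-\delta$.*

*(a) Assume (C). If the classes $\{\ell(f,0)\}$ and $\{\ell(f,1)\}$ have complexity $d$, and $n\zeta\ge Ck\log(2k/\delta)$, then*
$$L_C(\hat f)-L_C(f^\star)\le C\left(\sigma^2\epsilon_n+\sqrt{\frac dn}+\frac1{\bar a^2}\sqrt{\frac{\log(2/\delta)}n}\right).$$

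*(b) Assume (W). Then for every $n\ge2$,*
$$L_C(\hat f)-L_C(f^\star)\le4\mathfrak R_n(\ell\circ\mathcal F)+\frac C{\bar a^2}\sqrt{\frac{k\log k+\log(2/\delta)}n}.$$

We compare these bounds with (1).

- Part (b) uses the assumption behind (1) and keeps its Rademacher term. It removes $e_{\min}$, replaces $a_{\min}^{-5}$ by $\bar a^{-2}$, and replaces $k$ by $\sqrt{k\log k}$.
- In part (a), inequality (3) gives $\sigma^2\epsilon_n\le C(\sigma+1/\|\gamma\|)\big(\sqrt{\bar d}+(k\bar d)^{1/4}\big)/\sqrt n$. This stays bounded as $\pi\to0$.
- Under (C), no learner can satisfy (1). Fix a symmetric model with $\pi=1/2$ and small $\zeta$, use the 0–1 loss, and take $n$ just below the threshold of Theorem 2(a). For large $d$, (1) is then at most $C\epsilon\sqrt\zeta<\epsilon$.

## 5 Conclusions and Outlook

For the balanced error, a single quantity, $\zeta$, governs the number of events needed to learn from several resonant features. Not knowing the vote model costs only a constant factor when the classifier is complex relative to the number of features. Our results are statistical: we make no claim about running time and report no experiments. Open questions include the sharp form of the $k\log k$ term for larger $\zeta$, the optimality of Theorem 3, and dependent votes.

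# Appendix

Appendix A lists notation, Appendix B gives two auxiliary results, and Appendix C proves the theorems. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-t}$. Each proof uses a bounded number of such events, so for large $C_0$ they hold together with probability at least $1-\delta$.

## A Glossary

| Symbol | Meaning |
|---|---|
| $P,\ P_0,\ \Pi$ | Law of the votes, their background law, and the product of the marginals of $P$ |
| $N,\ t,\ \Lambda$ | Fold size, $\log(C_0/\delta)$, and $t+\log(k+1)$ |
| $\beta_i$ | Strength of score $i$, equal to $\sqrt N\operatorname{Cov}(G_i,y)/s_i$, with folds 5 and 6 held fixed |
| $\nu$ | $N\sigma^2$, which is at least $N\zeta$ |
| $\Delta,\ \rho$ | $\bar d+\sqrt{k\bar d}$ and $\sqrt{\Delta/(N\zeta)}$ |
| $\operatorname{gw}(W)$ | $\mathbb E\sup_{w\in W}\langle g,w\rangle$ for a standard Gaussian vector $g$ |

## B Additional Theoretical Results

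### B.1 The Need for an Assumption in (1)

Take $k=3$, $\pi=1/4$, $p_{1i}=1-p_{0i}=0.55$ and $x=y$. Use the 0–1 loss and all four maps $\{0,1\}\to\{0,1\}$. Both (C) and the stated hypotheses of Ref. [3, Theorem 1] hold.

The posterior odds are at most $\frac13(11/9)^3$, so $p(y=1\mid M)<0.4$ for every $M$. The triplet estimates are consistent. Hence, with probability tending to one, most weak labels are 0 at both values of $x$, and Multi-CWoLa returns $f\equiv0$. Its excess loss is $1/4$, while (1) tends to zero.

### B.2 Estimating the Law of the Votes

We use two classical facts.

- **Le Cam–Birgé [15].** Suppose that every Hellinger ball, of any radius $h$, contains at most $e^{E}$ members of a family at mutual distances greater than $h/2$, where $E\ge1$. Given $N$ samples from a member $P$, there is an estimator in the family with $H^2(\hat P,P)\le C(E+t)/N$ w.h.p.
- **Warren [16].** Any $R\ge a$ real polynomials of degree at most $b$ in $a$ variables produce at most $(4ebR/a)^a$ sign vectors in $\{\pm1\}^R$.

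Local entropy is the usual way to avoid a $\log n$ factor for mixtures [17]. Our random projection is a variant of the Cauchy sketch [18].

**Lemma 1.** *For any $\Theta'\subseteq\Theta$ containing $\theta$, there is an estimator in $\{P_\vartheta:\vartheta\in\Theta'\}$ with $H^2(\hat P,P)\le C(k\log(2k)+t)/N$ w.h.p.*

*Proof.* Take $K\ge2$ members within distance $h$ of a law $q$, at mutual distances greater than $h/2$. It suffices to show that $\log K\le Ck\log(2k)$. Define the even convex function $\Psi(f)=\sum_M(\sqrt{q^2+f^2}-q)$. It satisfies
$$\sum\frac{f^2}{2q+|f|}\le\Psi(f)\le\sum\frac{f^2}{q+|f|}.$$
Since $q+|p-q|\ge\max(p,q)$, every member $p$ has $\Psi(p-q)\le4h^2$.

Let $f=p-p'$ be a difference of distinct members, and let $\Omega=\{\max(p,p')<q/4\}$. On $\Omega$ we have $(\sqrt p-\sqrt q)^2\ge q/4$, so $\sum_\Omega(2q+|f|)\le9h^2$. By Cauchy–Schwarz, $\sum_\Omega|f|\le3h\sqrt{\Psi(f)}$. Outside $\Omega$ we have $2q+|f|\le9(\sqrt p+\sqrt{p'})^2$. Therefore
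$$h^2/4<H^2(p,p')\le3h\sqrt{\Psi(f)}+9\Psi(f),$$
which forces $\Psi(p-p')\ge h^2/400$.

Let the $X_M$ be independent with characteristic functions $\exp\big(-(\sqrt{q(M)^2+s^2}-q(M))/h^2\big)$. These are symmetric normal inverse Gaussian laws, or Cauchy laws when $q(M)=0$. Then $X(f)=\sum_MX_Mf(M)$ has characteristic function $\varphi(s)=\exp(-\Psi(sf)/h^2)$. Convexity of $\Psi$ gives two estimates.

- For $f=p-q$, we have $1-\varphi(s)\le4|s|$ when $|s|\le1$. The inequality $\Pr(|X|>2/a)\le a^{-1}\int_{-a}^a(1-\varphi)$ gives $\Pr(|X(f)|>64)\le1/8$.
- For $f=p-p'$, we have $\varphi(s)\le e^{-|s|/400}$ when $|s|\ge1$. By Fourier inversion, $X(f)$ has density at most 128. Hence $\Pr(|X(f)|\le2^{-10})\le1/4$.

An independent uniform threshold $T\in[-64,64]$ therefore separates $X(p-q)$ from $X(p'-q)$ with probability at least $2^{-18}$. By a union bound, some $R=\max(2k+1,\lceil2^{19}\log K\rceil)$ pairs $(X,T)$ give all $K$ members distinct sign vectors with no zero entries.

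Each map $\vartheta\mapsto X(p_\vartheta-q)-T$ is a polynomial of degree at most $k+1$ in $2k+1$ variables. Warren's bound gives $\log K\le(2k+1)\log(4eR)$, and hence $\log K\le Ck\log(2k)$. ∎

## C Proofs

Besides the inequalities of Chernoff, Hoeffding and McDiarmid, we use the following results.

- **(F1)** [19, Theorem 10]. For $N\ge2$ i.i.d. variables in $[0,1]$, the sample and population standard deviations differ by at most $\sqrt{2\Lambda/(N-1)}$ with probability at least $1-2e^{-\Lambda}$.
- **(F2)** [12]. A convex $L$-Lipschitz function of independent variables in $[-b,b]$ exceeds its mean by at most $CLb\sqrt t$ w.h.p.
- **(F3)** [20]. Let $Y$ be a sum of independent centered vectors of norm at most $b$, with $\mathbb E\langle w,Y\rangle^2\le a^2$ for all unit $w$. Then $\|Y\|\le C(\mathbb E\|Y\|+a\sqrt t+bt)$ w.h.p.
- **(F4)** [21]. A bounded set $W\subset\mathbb R^N$ has subsets $W_l$ with $|W_l|\le2^{2^l}$ and $\sup_{w\in W}\sum_{l\ge0}2^{l/2}\operatorname{dist}(w,W_l)\le C\operatorname{gw}(W)$.

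### C.1 Proof of Theorem 1

By hypothesis, $N\zeta\ge C_1k\Lambda$, with $C_1$ as large as we need. Also $d+t\le C\bar d$. We begin with the dichotomy. Its first case adapts the robust testing argument of Le Cam and Birgé [15].

**Lemma 2.** *W.h.p. over folds 5 and 6, all $\beta_i\ge0$, $\|\beta\|^2\ge cN\zeta$, and*
$$\operatorname{sd}(G_i)+\sqrt{\Lambda/N}\le s_i\le\operatorname{sd}(G_i)+5\sqrt{\Lambda/N}\quad\text{for all }i.\tag{6}$$

*Proof.* Inequality (6) follows from (F1) and a union bound. Each $G_i$ is nondecreasing in every vote. For $G_0$, this holds because it increases with the fitted likelihood ratio. Since $P_1$ stochastically dominates $P_0$, all $\beta_i\ge0$.

Put $h=H(P,P_0)$. From (2) and $p_0\le2p$,
$$h^2/4\le\zeta\le6h^2.\tag{7}$$

*Case 1: $H(\Pi,P_0)\le h/20$.* By Chernoff's bound and $H^2\le\mathrm{KL}$, w.h.p. every empirical marginal has squared Hellinger error at most $\Lambda/N$. Subadditivity over products gives $H^2(\hat\Pi,\Pi)\le k\Lambda/N$. Write $Q=P_{\hat\theta}$ and $Q_0=P_{0,\hat\theta}$. The choice of $\hat\theta$ and Lemma 1 give
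$$e:=H(Q,P)+H(Q_0,P_0)\le2H(\hat P,P)+2H(\hat\Pi,P_0)+N^{-1/2}\le\frac h{10}+C\sqrt{\frac{k\Lambda}N}\le\frac h5.$$

Let $g=2G_0-1=(q-q_0)/(q+q_0)$ and $T=\sum(q-q_0)^2/(q+q_0)$. Then
$$\mathbb E_Qg-\mathbb E_{Q_0}g=T=\mathbb E_Qg^2+\mathbb E_{Q_0}g^2.$$
Also $H^2(Q,Q_0)\le T\le2H^2(Q,Q_0)$, so $0.8h\le\sqrt T\le1.7h$.

Because $|g|\le1$, any two laws $R,R'$ at Hellinger distance $a$ satisfy
$$\sqrt{\mathbb E_{R'}g^2}\le\sqrt{\mathbb E_Rg^2}+a,\qquad|\mathbb E_{R'}g-\mathbb E_Rg|\le a\big(2\sqrt{\mathbb E_Rg^2}+a\big),$$
by the triangle and Cauchy–Schwarz inequalities. Hence $\sqrt{\mathbb E_Pg^2}\le2h$, and
$$\mathbb E_Pg-\mathbb E_{P_0}g\ge T-e(2\sqrt T+e)\ge7T/16\ge h^2/4.$$
It follows that $\operatorname{Cov}(G_0,y)=(1-\pi)(\mathbb E_PG_0-\mathbb E_{P_0}G_0)\ge h^2/16$ and $s_0\le2h$. Thus $\beta_0^2\ge cNh^2$.

*Case 2: $H(\Pi,P_0)>h/20$.* Let $\zeta_i=\operatorname{Cov}(M_i,y)^2/\operatorname{Var}(M_i)$, with $\zeta_i=0$ for a constant vote. This is the quantity (2) for vote $i$ alone. Both $\Pi$ and $P_0$ are products, so subadditivity and (7) for single votes give $h^2/400\le4\sum_i\zeta_i$.

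Since $M_i$ is binary, $|\operatorname{Cov}(M_i,y)|\le\operatorname{Var}(M_i)$, and so $\zeta_i\le\operatorname{Var}(M_i)$. The votes with variance at most $\Lambda/N$ therefore contribute at most $k\Lambda/N\le h^2/3200$ to $\sum_i\zeta_i$. Every other vote has $\beta_i^2\ge N\zeta_i/36$ by (6). Again $\|\beta\|^2\ge cNh^2$.

In both cases, (7) completes the proof. ∎

Fix folds 5 and 6 on this event. For $r\le4$, let $y_r$ be the label vector of fold $r$, and let $\nu_r=\|Jy_r\|^2$. Since $N\pi\ge N\zeta\ge C_1t$, both class counts are w.h.p. within a factor $1\pm\frac14$ of their means. Fix such labels. Then $\nu/2\le\nu_r\le2\nu$, and
$$A_r=Jy_r\beta^\top/\nu+JZ_r,\tag{8}$$
where $Z_r$ has entries $(G_i(M)-\mathbb E[G_i\mid y])/(s_i\sqrt N)$.

**Lemma 3.** *For fixed $w\in\mathbb R^{k+1}$ and $z\in[-2,2]^N$, w.h.p.*
$$\|Z_rw\|\le C\|w\|,\qquad|\langle w,Z_r^\top z\rangle|\le C\sqrt t\,\|w\|,\qquad\|Z_r^\top z\|\le C\sqrt{k+t}.$$

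*Proof.* By (6) and the class counts, the entries are centered and bounded by $t^{-1/2}$, and their variances sum to at most 2 in each column. The entries in columns $1,\dots,k$ are mutually independent, and so are those in column 0. Treat these two groups separately and add the bounds.

The map $Z\mapsto\|Zw\|$ is convex and $\|w\|$-Lipschitz, with mean at most $\sqrt2\|w\|$. So (F2) gives the first bound. The second is (F3) in one dimension, with variance at most $8\|w\|^2$ and $b=2\|w\|/\sqrt t$. The third is (F3) with $\mathbb E\|Y\|^2\le8k$, $a^2=8$ and $b=2/\sqrt t$. ∎

Let $\xi_r(v)$ be the vector of residuals $v(x)-\mathbb E[v\mid y]$ on fold $r$. Define the seminorm $F_r(w)=\sup_v|\langle w,\xi_r(v)\rangle|$. By (C), the residuals of different events are independent and centered given all labels and votes. The next lemma is a version of Maurer's chain rule [22].

**Lemma 4.** *Given all labels and votes, every fixed bounded $W\subset\mathbb R^N$ satisfies, w.h.p.,*
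$$\sup_WF_r\le C\Big(\sqrt{\bar d}\,\sup_W\|w\|+\operatorname{gw}(W)\Big).$$

*Proof.* Symmetrization and McDiarmid's inequality give $F_r(w)\le(2\sqrt d+\sqrt{2a})\|w\|$ with probability at least $1-e^{-a}$.

Take the sets in (F4), and let $l_0$ be the least integer with $2^{l_0}\ge d+t$. Apply the bound with $a=4\cdot2^l$ to the points of $W_{l_0}$ when $l=l_0$, and to the differences in $W_l-W_{l-1}$ when $l>l_0$. The total failure probability is at most $\sum_{l\ge l_0}2^{2^{l+1}}e^{-4\cdot2^l}\le e^{-t}$.

Outside this event, $F_r\le5\cdot2^{l/2}\|\cdot\|$ on all vectors of level $l$. Expand each $w\in W$ along its nearest points in the sets $W_l$, and sum using (F4). ∎

**Step 1: the signal in folds 1 and 2.** By (8) and Lemma 3, $\|A_r\beta\|\le\sqrt{2/\nu}\,\|\beta\|^2+C\|\beta\|$. Put $b=S^{-1/2}\beta$. Cauchy–Schwarz gives
$$\|b\|^2\ge\frac{\|\beta\|^4}{\beta^\top S\beta}\ge c\min(\|\beta\|^2,\nu)\ge cN\zeta.$$
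Next,
$$b_r:=B_r^\top y_r=(\nu_r/\nu)\,b+S^{-1/2}Z_r^\top Jy_r.$$
As $S\succeq I$, Lemma 3 bounds the norm of the last term by $C\sqrt{k+t}\le\|b\|/50$. Thus $\|b_r\|\le3\|b\|$ and $\lambda:=\langle b_1,b_2\rangle\ge\|b\|^2/8$.

**Step 2: the noise in $\Gamma$.** Condition also on the votes of folds 1 and 2. By construction, $\|B_r\|_{\rm op}\le1$ and $B_r$ has centered columns. Hence $B_r^\top v_r=D(v)b_r+B_r^\top\xi_r(v)$.

Expand $\Gamma$ accordingly. By Lemma 4 for a single point, the two mixed terms are at most $C\|D\|\|b\|\sqrt{\bar d}$ in absolute value. The remaining noise term is at most $\sup_WF_1$, where
$$W=\{B_1B_2^\top\xi_2(v'):v'\in\mathcal V\}.$$

The image of the unit ball under $B_2$ has Gaussian width at most $\sqrt{k+1}$. Lemma 4 on fold 2 therefore gives
$$\sup_W\|w\|\le\sup_{\|a\|\le1}F_2(B_2a)\le C(\sqrt{\bar d}+\sqrt k).$$

Also $\operatorname{gw}(W)\le\mathbb E_gF_2(B_2B_1^\top g)$. View the right side as a function of the features in fold 2. Since $\|B_2B_1^\top\|_F^2\le k+1$, its mean is at most $2\sqrt{d(k+1)}$, and the squares of its bounded differences sum to at most $4(k+1)$. So $\operatorname{gw}(W)\le C\sqrt{k\bar d}$ w.h.p.

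Lemma 4 on fold 1, given fold 2, now yields $\sup_WF_1\le C\Delta$. Dividing by $\lambda$,
$$\sup_{v,v'}|\Gamma(v,v')/\lambda-D(v)D(v')|\le C(\|D\|\rho+\rho^2).\tag{9}$$

Let $C_2$ be a large constant. If $\|D\|\le C_2\rho$, the uniform bound in the theorem follows from $|\Phi|\le1$. Otherwise, (9) is at most $\eta\|D\|^2$, where $\eta=C\rho/\|D\|\le1/10$. The choice of $u$ then implies
$$\|D\||D(u)|+\eta\|D\|^2\ge\tfrac12(1-\eta)\|D\|^2,$$
so $|D(u)|\ge\|D\|/3$.

**Step 3: the sign.** Condition on folds 1 and 2, which fixes $u$. Put $X=|D(u)|\|\beta\|$. Both $X^2$ and $\nu D(u)^2$ are at least $cC_2^2\Delta$, and $\Delta\ge c(t+\sqrt{kt})$. For $r=3,4$, equation (8) gives
$$U_r=\tau_r\beta+Z_r^\top Ju_r,\qquad\tau_r=\langle Jy_r,u_r\rangle/\nu.$$
By Hoeffding's inequality, $|\tau_r-\nu_rD(u)/\nu|\le C\sqrt{t/\nu}$ w.h.p. Hence $\tau_r/D(u)\in[1/4,3]$.

By (C), $Z_r$ is independent of $u_r$ given the labels, so Lemma 3 applies with $z=Ju_r$. Put $w=|U_3|$. Since $\beta$ has nonnegative entries,
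$$\langle w,\beta\rangle\ge|\langle U_3,\beta\rangle|\ge\|\beta\|(X/4-C\sqrt t)\ge\|\beta\|X/8,\qquad\|w\|\le3X+C\sqrt{k+t}.$$
Apply Lemma 3 to fold 4 with this $w$. For large $C_2$,
$$\operatorname{sign}(D(u))\,\langle w,U_4\rangle\ge X^2/32-C\sqrt t\,\big(X+\sqrt{k+t}\big)>0.$$
Thus $\chi=\operatorname{sign}D(u)$.

**Step 4: normalization.** By (9), the function $\tilde D=\chi\Gamma(\cdot,u)/(\lambda|D(u)|)$ is uniformly within $3\eta\|D\|\le C\rho$ of $D$. Since $\Phi=\tilde D/\|\tilde D\|$, the function $\|D\|\Phi$ is within twice that distance of $D$. This proves the uniform bound.

Finally, $\Phi(\hat f)\ge\Phi(f)$ implies $D(f)-D(\hat f)\le2\epsilon_n$ for every $f\in\mathcal F$. ∎

### C.2 Proof of Theorem 2

The upper bound in (b) is Theorem 1 with $\delta=1/10$. The three lower bounds share one construction. The second and third parallel known thresholds for Gaussian clustering [23] and spiked tensors [24].

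**Reduction.** Put $d'=\lfloor d/2\rfloor$ and $\tau=32\epsilon\le1$. Index $2d'$ shattered points by $(j,s)\in[d']\times\{\pm1\}$. Draw $\omega\in\{\pm1\}^{d'}$ uniformly, and let
$$p(x=(j,s)\mid y)=\frac{1+\tau s\omega_j(y-\pi)}{2d'}.$$
The excess balanced error of $f$ is
$$\frac\tau{4d'}\sum_j\big[1-\omega_j(f(j,1)-f(j,-1))\big].$$
Guess $\omega_j=1$ exactly when $f(j,1)>f(j,-1)$. An excess of at most $\epsilon$ means that at most $d'/8$ guesses are wrong. A successful learner therefore has expected error fraction at most $1/8+1/10<1/4$. Independence of the bits and Fano's inequality give
$$I(\omega;\mathcal D)\ge d'\big(\log2-h_2(1/4)\big)>d'/8,$$
where $h_2$ is the binary entropy in nats.

Draw $\theta$ independently of $\omega$ from a prior with $\pi$ fixed. Given both, an event has mass function $[p(M)+\tau s\omega_j\sigma^2(p_1-p_0)(M)]/(2d')$. Compare this with the reference law under which $x$ is uniform and, independently, $M\sim Q$.

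Mutual information is at most the average KL divergence to any reference law, and $\mathrm{KL}\le\log(1+\chi^2)$. With $\theta'$ an independent copy of $\theta$, we obtain
$$\frac{d'}8<\log\mathbb E_{\theta,\theta'}(1+K)^n,\qquad1+K=\sum_M\frac{pp'+\tau^2\sigma^4(p_1-p_0)(p_1'-p_0')}{q}.\tag{10}$$

**The term $d/\epsilon^2$.** Take a point prior and $Q=P$. Then $K=\tau^2\zeta$, and (10) proves (a). Applied to a model with $\zeta=z$, it gives the first term of (b). Such a model exists: one symmetric informative vote with $\pi=1/2$ has $\zeta=\gamma_1^2/4$.

For the other two terms, $Q$ is uniform and $\widetilde M_i=2M_i-1$.

**The term $\sqrt{kd}/\epsilon^2$.** We may assume $k\ge d'$, since otherwise the first term dominates. Let $B=\lfloor\sqrt{k/d'}\rfloor$ and $R=d'B\ge\sqrt{kd'}/2$. Form $R$ disjoint groups of $B$ votes, and select one vote uniformly from each group.

Set $a_i=b:=\sqrt{8z/R}$ on the selected votes and $a_i=0$ elsewhere. Take $\pi=1/2$ and
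$$p_1=q\prod_i(1+a_i\widetilde M_i),\qquad p_0=q\prod_i(1-a_i\widetilde M_i).$$
Since $\|\gamma\|^2=8z\le1$, inequality (3) gives $\zeta\ge z$.

The overlap $Y$ of two independent selections is $\mathrm{Bin}(R,1/B)$, with mean $d'$. We have $b^2Y\le8z\le\tau^2$, and
$$\begin{aligned}1+K&=\tfrac12\big[(1+b^2)^Y+(1-b^2)^Y\big]+\tfrac{\tau^2}8\big[(1+b^2)^Y-(1-b^2)^Y\big]\\&\le\cosh(b^2Y)+\tfrac{\tau^2}4\sinh(b^2Y)\le1+2\tau^2b^2Y.\end{aligned}$$
The binomial moment generating function and (10) give $1/8<\exp(16n\tau^2z/R)-1$. Hence $n\ge c\sqrt{kd}/(z\epsilon^2)$.

**The term $k\log k$.** We may assume that $k$ exceeds a large constant, since otherwise the first term dominates. A ball of radius $R$ in $\mathbb R^k$ has volume at most $(5R/\sqrt k)^k$. So $[1/2,1]^k$ contains at least $(k^{1/4}/10)^k$ points at mutual distances at least $k^{1/4}$.

On this cube, $\prod_i(1+a_i^2)\in[2,2^k]$. By pigeonholing, there are a number $W\ge2$ and a subset $\mathcal A$ of these points such that
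$$\log|\mathcal A|\ge\tfrac18k\log k,\qquad W\le\prod_i(1+a_i^2)\le2W\quad(a\in\mathcal A).$$

Draw $a$ uniformly from $\mathcal A$. Set $p_0=q$, $p_1=q\prod_i(1+a_i\widetilde M_i)$ and $\pi=4\sqrt{z/W}\le2^{-k}$. Then $p\le2q$, so (2) gives $\zeta\ge\pi^2(W-1)/8\ge z$.

The identity $(1+a_ia_i')^2=(1+a_i^2)(1+a_i'^2)-(a_i-a_i')^2$ implies
$$K\le2\pi^2\prod_i(1+a_ia_i')\le64z\,e^{-\|a-a'\|^2/8}.$$
Separating the event $a=a'$ in (10),
$$e^{1/8}<\frac{e^{64nz}}{|\mathcal A|}+\exp\big(64nz\,e^{-\sqrt k/8}\big).$$
For large $k$, this is false whenever $nz\le k\log k/1024$.

The largest of the three lower bounds is at least a third of their sum, which proves (b). ∎

### C.3 Proof of Theorem 3

Both parts use the stability of (5). Let $V\in[-1,1]$ be independent of $\bar M_1$ given $y$. For $l\ne l'$,
$$\operatorname{Cov}(\bar M_l,\bar M_{l'})=\sigma^2\alpha_l\alpha_{l'},\qquad\operatorname{Cov}(V,\bar M_1)=\alpha_1\operatorname{Cov}(V,y),\qquad|\operatorname{Cov}(V,y)|\le2\sigma^2.$$
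If the inputs of (5) are within $e$ of these covariances, then
$$|\hat\kappa-\operatorname{Cov}(V,y)|\le Ce/\bar a^2.\tag{11}$$
When $e>\sigma^2\bar a^2/4$, this follows from clipping. Otherwise, each $\hat c_{ll'}$ has relative error at most $e/(\sigma^2\bar a^2)\le1/4$. Then $\hat\alpha_1\ge\alpha_1/2$ and $|\alpha_1/\hat\alpha_1-1|\le Ce/(\sigma^2\bar a^2)$. The error is at most $e/\hat\alpha_1+2\sigma^2|\alpha_1/\hat\alpha_1-1|$, which proves (11).

**Part (a).** The class $\{v^f\}$ has complexity $4d$, so Theorem 1 applies with error $C\epsilon_n$. By Hoeffding's inequality, (11) holds w.h.p. with $e=C\sqrt{t/n}$. Put $e'=\sigma^2\epsilon_n+e/\bar a^2$.

Since $\operatorname{Cov}(V,y)=\sigma^2D(V)$ and $|\Phi(V)|\ge1/2$, we have $\big|\hat\mu-\sigma^2\|D\|\big|\le Ce'$. Therefore
$$\sup_f|\hat\mu\Phi(v^f)-\sigma^2D(v^f)|\le Ce'.$$
If $\Phi=0$, this bound follows directly from Theorem 1.

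Symmetrization and McDiarmid's inequality give $\sup_f|\hat{\mathbb E}\bar\ell_f-\mathbb E\bar\ell_f|\le C\sqrt{\bar d/n}$ w.h.p. By (4), the minimized criterion is uniformly within $C(e'+\sqrt{\bar d/n})$ of $L_C$. The claim follows.

**Part (b).** Let $\hat\theta$ be the fitted model, and let $e=C\sqrt{(k\log k+t)/n}$. Lemma 1 gives $\|p_{\hat\theta}-p\|_1\le2H(P_{\hat\theta},P)\le e/3$ w.h.p. Covariances of $[-1,1]$-valued functions of $M$ then differ by at most $e$ between the two models.

Let $V\in[-1,1]$ be any function of block 2, and insert the covariances under $\hat\theta$ into (5). If $e\le\sigma^2\bar a^2/4$, the output is exactly $\operatorname{Cov}_{\hat\theta}(V,y)$, so (11) gives
$$|\operatorname{Cov}_{\hat\theta}(V,y)-\operatorname{Cov}(V,y)|\le Ce/\bar a^2.$$
For larger $e$, this holds because both covariances lie in $[-2\sigma^2,2\sigma^2]$. By symmetry, it holds for every block.

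Any $[-1,1]$-valued function of $y$ and one block can be written as $V'+2(y-\pi)V$, where $V,V'$ are $[-1,1]$-valued functions of the block. So the two laws of $y$ and that block are within $Ce/\bar a^2$ in $\ell_1$. The models share $\pi$, and the blocks are independent given $y$. Summing over blocks gives a bound of the same form for the laws of $(y,M)$.

Write $\eta=p(y=1\mid M)$. Since $p|\hat\eta-\eta|\le|p_{\hat\theta}\hat\eta-p\eta|+|p_{\hat\theta}-p|$, we get $\mathbb E|\hat\eta-\eta|\le Ce/\bar a^2$.

Let $\hat L_{\hat\eta}$ be the training criterion on the remaining $n'=\lceil n/2\rceil$ events, and let $\hat L_\eta$ be the same criterion with $\eta$. They differ uniformly by at most the sample mean of $|\hat\eta-\eta|$. By Hoeffding's inequality, this is at most $Ce/\bar a^2$ w.h.p.

By (W), $\hat L_\eta$ is the conditional expectation of the true-label empirical loss given the observed data. Jensen's inequality and symmetrization give
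$$\mathbb E\sup_f(L_C-\hat L_\eta)(f)\le2\mathfrak R_{n'}(\ell\circ\mathcal F)\le4\mathfrak R_n(\ell\circ\mathcal F),$$
where the last step uses $n'\mathfrak R_{n'}\le n\mathfrak R_n$. Finally,
$$L_C(\hat f)-L_C(f^\star)\le\sup_f(L_C-\hat L_\eta)(f)+(\hat L_\eta-L_C)(f^\star)+Ce/\bar a^2+1/n.$$
By McDiarmid's inequality, each of the first two terms exceeds its mean by at most $C\sqrt{t/n}$ w.h.p., and the second has mean zero. ∎
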